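# Inconsistency of the bootstrap for the Grenander estimator: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sen, Banerjee and Woodroofe (2010) found the unconditional limit of the bootstrapped Grenander estimator, for resampling from either the empirical distribution function or its least concave majorant, and concluded that both schemes are inconsistent. We give one short proof of all parts of their theorem for both schemes. A single tail condition, which a concave majorant inherits automatically, replaces the strong approximation and the quadratic localization bounds of the original argument. We also prove that the bootstrap distribution has no weak limit in probability, a conclusion that they reached with the help of simulation.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from a nonincreasing density $f$ on $[0,\infty)$. Write $\mathbb F_n$ for the empirical distribution function (EDF) of the first $n$ of them and $\tilde F_n$ for its least concave majorant on $[0,\infty)$. Grenander (1956) identified the left derivative $\tilde f_n$ of $\tilde F_n$ as the nonparametric maximum likelihood estimator (NPMLE) of $f$. At a point $t_0>0$ with $f'(t_0)<0$, Prakasa Rao (1969) showed that
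$$
\Delta_n:=n^{1/3}\{\tilde f_n(t_0)-f(t_0)\}\ \Rightarrow\ |4f(t_0)f'(t_0)|^{1/3}\operatorname*{arg\,max}_{h\in\mathbb R}\{\mathbb W(h)-h^2\},\tag{1.1}
$$
where $\mathbb W$ is a standard two-sided Brownian motion. The scale factor is hard to estimate, so one would like to approximate the law of $\Delta_n$ by resampling.

Several authors have shown that the obvious schemes fail. Abrevaya and Huang (2005) studied resampling from the EDF for the cube-root estimators of Kim and Pollard (1990). For the Grenander estimator and the EDF, Kosorok (2008) deduced inconsistency from an unconditional limit theorem by comparing two variances. Cattaneo, Jansson and Nagasawa (2024) extended that comparison to other monotone estimators. It is brief once the limit theorem is available, but it uses a Brownian scaling identity that is special to the EDF, and it excludes only the limit in (1.1).

Sen, Banerjee and Woodroofe (2010), hereafter SBW, treated both $\tilde F_n$ and $\mathbb F_n$ in their Theorems 3.1 and 3.2. Besides finding the unconditional limits, they showed that if the bootstrap distribution converged in probability to any limit, two limiting objects would have to be independent. They rejected this independence by simulation. Sen and Xu (2015) treat the current status model and refer to SBW's argument for nonconvergence.

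We keep SBW's decomposition of the bootstrap process and simplify the rest in two ways.

* Most of their proof is spent localizing the concave majorants. They use the Hungarian embedding, a lemma of Wang and Woodroofe (2007), two-sided quadratic bounds on $\mathbb F_n$ and then on $\tilde F_n$, and a change of the resampling law on an exceptional event. Outside a compact set we use only upper bounds of the form $C-k|h|$. These bounds are concave, so they pass to the majorant with no further work. Since $k$ is arbitrary, they also absorb the bootstrap noise and the random centering.
* We disprove the independence directly, by conditioning on a long, nearly flat stretch of the limiting data process. This one lemma gives inconsistency, nonconvergence of the bootstrap process and nonconvergence of the bootstrap distribution. In particular, we do not need the step in which SBW assert that the unconditional limit differs from (1.1).

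Section 2 contains the two convergence results that we need. The theorem is stated and proved in Section 3, and Section 4 comments on the argument. Neither (1.1) nor any other asymptotic result on monotone estimation is assumed.

## 2. Uniform convergence

Throughout, $F$ is the distribution function of a nonincreasing density $f$ on $[0,\infty)$ that is differentiable at $t_0>0$, with $f'(t_0)<0$. (SBW assume continuous differentiability near $t_0$.) Put $a=f(t_0)$ and $b=-f'(t_0)/2$. Both are positive, and
$$
F(t_0+s)-F(t_0)=as-bs^2+o(s^2)\qquad(s\to0).\tag{2.1}
$$

Let $\|\cdot\|$ be the supremum norm and $I_n=[-t_0n^{1/3},\infty)$. For a function $g$ that is bounded above on an interval, $Lg$ is its least concave majorant on that interval, and $(Lg)'$ is the left derivative of $Lg$. As in SBW, weak convergence of processes refers to uniform convergence on compact intervals and the projection $\sigma$-field. All our limits have continuous paths, so it amounts to finite-dimensional convergence together with asymptotic equicontinuity on compacts [Pollard (1984), Chapter V].

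Let $\mathbb U_m$ be the EDF of $m$ independent uniform variables on $[0,1]$, and let $\mathbb E_m(u)=\sqrt m\{\mathbb U_m(u)-u\}$, with $\mathbb E_0=0$. We use two facts about this process. The first is Donsker's theorem: $\mathbb E_m$ converges weakly to a Brownian bridge $\mathbb B^0$. The second is the inequality of Dvoretzky, Kiefer and Wolfowitz (1956): for an absolute constant $c_0$,
$$
P(\|\mathbb E_m\|>x)\le c_0e^{-2x^2}\quad(x>0),\qquad\text{whence}\qquad K:=\sup_mE\|\mathbb E_m\|<\infty.\tag{2.2}
$$

### 2.1. Convergence of the local empirical process

Let $F_n$ be nonrandom distribution functions, possibly with atoms, and put $\delta_n=n^{1/3}\|F_n-F\|$. Let $\mathbb G_n$ be the EDF of $n$ independent observations from $F_n$, and define
$$
\mathbb V_n(h)=n^{2/3}\{(\mathbb G_n-F_n)(t_0+n^{-1/3}h)-(\mathbb G_n-F_n)(t_0)\},\qquad h\in\mathbb R.
$$

**Proposition 2.1.** *There is an absolute constant $c$ such that*
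$$
E\sup_{h\in\mathbb R}\frac{|\mathbb V_n(h)|}{1+|h|}\le c\,(t_0^{-1}+\delta_n)^{1/2}.\tag{2.3}
$$
*If $\delta_n\to0$, then $\mathbb V_n\Rightarrow\mathbb W(a\,\cdot)$.*

*Proof.* We condition on the number of observations in a window, a standard device for local empirical processes [see, e.g., Einmahl and Mason (1997)]. Fix $r\ge1$. Let $p$ be the $F_n$-probability of $(t_0-rn^{-1/3},t_0+rn^{-1/3}]$, and let $N\sim\mathrm{Binomial}(n,p)$ count the observations in this window. If $p=0$, then $\mathbb V_n$ vanishes on $[-r,r]$. Otherwise put
$$
v_n(h)=\{F_n(t_0+hn^{-1/3})-F_n(t_0-rn^{-1/3})\}/p,\qquad |h|\le r.
$$
Given $N$, the rescaled observations in the window are independent with distribution function $v_n$. By the quantile transformation, the restriction of $\mathbb V_n$ to $[-r,r]$ has the law of
$$
h\mapsto\Gamma_n(v_n(h))-\Gamma_n(v_n(0)),\qquad \Gamma_n(u)=n^{-1/3}\{\sqrt N\,\mathbb E_N(u)+(N-np)u\},\tag{2.4}
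$$
where $N$ is independent of the uniform variables.

Since $F$ is concave on $[0,\infty)$ and $F(0)=0$, we have $|F(t)-F(t_0)|\le|t-t_0|/t_0$ for all real $t$. Thus $n^{1/3}p\le2r(t_0^{-1}+\delta_n)$. Both $E\sqrt N$ and $E|N-np|$ are at most $\sqrt{np}$, so (2.4) gives
$$
E\sup_{|h|\le r}|\mathbb V_n(h)|\le(2K+1)\{2r(t_0^{-1}+\delta_n)\}^{1/2}.
$$
The supremum in (2.3) is at most $\sum_{j\ge0}2^{1-j}\sup_{|h|\le2^j}|\mathbb V_n(h)|$, and (2.3) follows.

If $\delta_n\to0$, then (2.1) gives $n^{1/3}p\to2ar$ and $v_n(h)\to(h+r)/(2r)$ uniformly. Apply Donsker's theorem given $N$, and the central limit theorem to $N$. This yields $\Gamma_n(u)\Rightarrow\sqrt{2ar}\,\{\mathbb B^0(u)+\eta u\}$ as processes, with $\eta$ standard normal and independent of $\mathbb B^0$. The expression in braces is a Brownian motion on $[0,1]$. Hence the process in (2.4) converges to $\mathbb W(a\,\cdot)$ on $[-r,r]$. $\square$

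### 2.2. Convergence of majorants and slopes

Let $\xi_n$ be a process on $I_n$ whose paths are right continuous, have left limits and are bounded above. Call the sequence $(\xi_n)$ *steep* if, for all $k,\varepsilon>0$, there is a $C>0$ such that
$$
P\{\xi_n(h)\le C-k|h|\text{ for all }h\in I_n\}\ge1-\varepsilon\qquad\text{for all large }n.\tag{2.5}
$$
Truncating a majorant under a growth condition is an idea that goes back to Prakasa Rao (1969). The next proposition is closest to the results of Anevski and Hössjer (2006), who use a linear bound together with a second tail condition, and who also handle the slope through the local oscillation of the limit. Having (2.5) for every $k$ reduces the truncation to a formula.

**Proposition 2.2.** *Suppose that $(\xi_n)$ is steep and $(\zeta_n,\xi_n)\Rightarrow(\zeta,\xi)$, where $\zeta_n$ is any finite list of processes and all the limits are continuous. Suppose also that*
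$$
\limsup_{h\downarrow0}\{\xi(h)-\xi(0)\}/h=\infty\quad\text{a.s.}\tag{2.6}
$$
*Then $(\zeta_n,\xi_n,L\xi_n,(L\xi_n)'(0))\Rightarrow(\zeta,\xi,L\xi,(L\xi)'(0))$.*

*Proof.* Fix $r,A,C>0$. Consider a function $g$, on an interval containing $[-r-1,r+1]$ and $[-A-C,A+C]$, such that
$$
g\le A,\qquad g\ge-A\ \text{ on }[-r-1,r+1],\qquad g(h)\le C-(2A+1)|h|\ \text{ for all }h.\tag{2.7}
$$
We claim that
$$
Lg(x)=\inf_{|\lambda|\le2A}\ \sup_{|h|\le A+C}\{g(h)+\lambda(x-h)\},\qquad|x|\le r.\tag{2.8}
$$
With $h$ unrestricted, the supremum is at least $Lg(x)$ for every $\lambda$, and equality holds when $\lambda$ is a supporting slope of $Lg$ at $x$. Such a slope has $|\lambda|\le2A$, because $|Lg|\le A$ on $[x-1,x+1]$. For $|\lambda|\le2A$ and $|h|>A+C$, we have $g(h)-\lambda h\le C-|h|<g(0)$, so these $h$ can be omitted. This proves (2.8).

By the portmanteau theorem on increasing compact intervals, $\xi$ satisfies the bound (2.5) on $\mathbb R$. In particular, $L\xi$ is finite a.s. Given $r$ and $\varepsilon$, we may therefore choose first $A$ and then $C$ so that $\xi$, and $\xi_n$ for each large $n$, satisfy (2.7) with probability at least $1-\varepsilon$. The right side of (2.8) is a Lipschitz function of the restriction of $g$ to $[-A-C,A+C]$, in the supremum norm. Apply the continuous mapping theorem to it and let $\varepsilon\to0$. As $r$ is arbitrary, $(\zeta_n,\xi_n,L\xi_n)\Rightarrow(\zeta,\xi,L\xi)$.

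For concave $g$ and $s>0$,
$$
\{g(s)-g(0)\}/s\le g'(0)\le\{g(0)-g(-s)\}/s.
$$
So on concave functions the map $g\mapsto g'(0)$ is continuous at each $g$ that is differentiable at $0$. It remains to see that $L\xi$ is such a function. It has finite slopes, so (2.6) forces $L\xi(0)>\xi(0)$. For small $s$, the line that agrees with $L\xi$ at $\pm s$ then lies above $\xi$: on $[-s,s]$ by continuity, and elsewhere by concavity of $L\xi$. Hence $L\xi$ equals this line on $[-s,s]$. $\square$

### 2.3. Remarks on the hypotheses

Condition (2.6) holds for a positive multiple of Brownian motion plus any finite concave function, random or not, because $\limsup_{h\downarrow0}\mathbb W(h)/h=\infty$ a.s. Steepness is checked by three rules.

**(S1)** *If $(\xi_n)$ is steep, so is $(L\xi_n)$.* This holds because $C-k|h|$ is concave.

**(S2)** *If $(\xi_n)$ is steep and $\sup_{h\in I_n}|\rho_n(h)|/(1+|h|)=O_P(1)$, then $(\xi_n+\rho_n)$ is steep.* On the event that the supremum is at most $B$, use (2.5) with $k+B$ in place of $k$.

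**(S3)** *The functions $d_n(h)=n^{2/3}\{F(t_0+n^{-1/3}h)-F(t_0)-an^{-1/3}h\}$ form a steep sequence.* They are concave and nonpositive on $I_n$ and vanish at $0$. By (2.1) they converge to $-bh^2$ uniformly on compacts. If $r>k/b$, then $d_n(\pm r)\le-kr$ for large $n$. Concavity gives $d_n(h)\le-k|h|$ for $|h|\ge r$, so $d_n(h)\le kr-k|h|$ on all of $I_n$.

In particular, consider the data process
$$
\mathbb Y_n(h)=n^{2/3}\{\mathbb F_n(t_0+n^{-1/3}h)-\mathbb F_n(t_0)-an^{-1/3}h\},\qquad h\in I_n.
$$
It equals $d_n+\mathbb V_n$ with $F_n=F$. By Proposition 2.1, (S2) and (S3),
$$
(\mathbb Y_n)\text{ is steep}\qquad\text{and}\qquad\mathbb Y_n\Rightarrow\mathbb Y,\quad \mathbb Y(h):=\mathbb W_2(ah)-bh^2,\tag{2.9}
$$
where $\mathbb W_2$ is a standard two-sided Brownian motion.

## 3. Inconsistency and nonconvergence

### 3.1. Generalities

Let $\hat F_n$ be either $\tilde F_n$ or $\mathbb F_n$. Given $\mathbf X=(X_1,X_2,\ldots)$, draw $n$ independent observations from $\hat F_n$. Denote their EDF by $\mathbb F_n^*$ and their Grenander estimator by $\tilde f_n^*$, and put
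$$
\Delta_n^*=n^{1/3}\{\tilde f_n^*(t_0)-\tilde f_n(t_0)\}.
$$
Write $P^*$ and $E^*$ for probability and expectation given $\mathbf X$. Consistency of the bootstrap is the statement that
$$
\sup_x|P^*(\Delta_n^*\le x)-P(\Delta_n\le x)|\to0\quad\text{in probability}.\tag{3.1}
$$

Let $T_n$ be a random variable or process computed from the data and the bootstrap sample. If its conditional law has a weak limit in probability, random or not, then $E^*\phi(T_n)$ converges in probability for each bounded continuous function $\phi$ of finitely many coordinates. This is the only consequence of such convergence that we use. The next lemma combines an independence argument of Kosorok (2008, Theorem 2.2) with SBW's use of the Hewitt–Savage law.

**Lemma 3.1.** *Suppose that the conditional law of $T_n$ is a symmetric function of $X_1,\ldots,X_n$ and has a weak limit in probability. If $T_n\Rightarrow T$, where $T$ is a random variable or a continuous process, then the law of $(T_n,\mathbb Y_n)$ converges to the product of the laws of $T$ and $\mathbb Y$.*

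*Proof.* Let $\phi$ and $\psi$ be bounded continuous functions of finitely many coordinates. The limit of $E^*\phi(T_n)$ is an almost sure limit along a subsequence, so it has a version that is invariant under finite permutations of $\mathbf X$. By the Hewitt–Savage zero–one law it is constant, and by bounded convergence the constant is $E\phi(T)$. Therefore
$$
E[\phi(T_n)\psi(\mathbb Y_n)]=E[\{E^*\phi(T_n)\}\psi(\mathbb Y_n)]\to E\phi(T)\,E\psi(\mathbb Y).
$$
This gives finite-dimensional convergence. The pair inherits asymptotic equicontinuity from its components. $\square$

### 3.2. Bootstrapping from the NPMLE or the EDF

Following SBW, define for $h\in I_n$
$$
\begin{aligned}
\mathbb Z_{n,1}^*(h)&=n^{2/3}\{(\mathbb F_n^*-\hat F_n)(t_0+n^{-1/3}h)-(\mathbb F_n^*-\hat F_n)(t_0)\},\\
\mathbb Z_{n,2}(h)&=n^{2/3}\{\hat F_n(t_0+n^{-1/3}h)-\hat F_n(t_0)-\tilde f_n(t_0)n^{-1/3}h\},
\end{aligned}
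$$
and $\mathbb Z_n^*=\mathbb Z_{n,1}^*+\mathbb Z_{n,2}$. To treat the two schemes together, set
$$
(\hat{\mathbb Y}_n,\hat{\mathbb Y})=\begin{cases}(L\mathbb Y_n,L\mathbb Y)&\text{if }\hat F_n=\tilde F_n,\\(\mathbb Y_n,\mathbb Y)&\text{if }\hat F_n=\mathbb F_n.\end{cases}
$$
The operator $L$ commutes with rescaling and with adding affine functions. Hence
$$
\Delta_n=(L\mathbb Y_n)'(0),\qquad\Delta_n^*=(L\mathbb Z_n^*)'(0),\qquad\mathbb Z_{n,2}(h)=\hat{\mathbb Y}_n(h)-\hat{\mathbb Y}_n(0)-\Delta_nh.\tag{3.2}
$$
Let $\mathbb W_1$ be a standard two-sided Brownian motion independent of $\mathbb W_2$. The limiting objects are
$$
\begin{gathered}
\Delta=(L\mathbb Y)'(0),\qquad\mathbb Z_1(h)=\mathbb W_1(ah),\qquad\mathbb Z_2(h)=\hat{\mathbb Y}(h)-\hat{\mathbb Y}(0)-\Delta h,\\
\mathbb Z=\mathbb Z_1+\mathbb Z_2,\qquad\Delta^*=(L\mathbb Z)'(0).
\end{gathered}
$$
Since $\mathbb W(h)/h\to0$ a.s., we have $\mathbb Y(h)/|h|\to-\infty$ as $|h|\to\infty$. As in (S1) and (S2), the same holds for $L\mathbb Y$ and for $\mathbb Z$.

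All the negative conclusions of the theorem come from the next lemma.

**Lemma 3.2.** *For either scheme, $\Delta^*$ is not independent of $\mathbb Z_2$.*

*Proof.* We show that $P(\Delta^*>1)>0$, whereas the events
$$
A_M=\Big\{\sup_h\mathbb Z_2(h)\le\mathbb Z_2(-M)+6\Big\},\qquad M>0,
$$
have positive probability and satisfy $P(\Delta^*>1\mid A_M)\to0$ as $M\to\infty$. These facts are incompatible with independence.

For every $\lambda$, the function $\mathbb Z(h)-\lambda h$ attains its maximum, and any maximizer also maximizes the concave function $L\mathbb Z(h)-\lambda h$. So a positive maximizer implies $\Delta^*\ge\lambda$, and a negative one implies $\Delta^*\le\lambda$. This is the switching relation of Groeneboom (1985).

*Step 1: $P(\Delta^*>1)>0$.* The normal variable $\mathbb Z_1(1)$ is independent of the pair formed by $\mathbb Z_2$ and $(\mathbb Z_1(h))_{h\le0}$. Hence, with positive probability, $\mathbb Z(1)-2>\sup_{h\le0}\{\mathbb Z(h)-2h\}$. On that event $\Delta^*\ge2$.

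*Step 2: $P(A_M)>0$.* Let $\ell(h)=L\mathbb Y(0)+\Delta h$. This line supports $L\mathbb Y$ at $0$, so $\mathbb Y\le\hat{\mathbb Y}\le\ell$. Also, $\mathbb Z_2$ differs from $\hat{\mathbb Y}-\ell$ by a constant, and $\ell(-M)=2\ell(0)-\ell(M)$. It follows that
$$
\sup_h\mathbb Z_2(h)-\mathbb Z_2(-M)\le\ell(-M)-\mathbb Y(-M)\le2\sup_h\mathbb Y(h)-\mathbb Y(M)-\mathbb Y(-M).
$$
Thus $A_M$ occurs whenever $\sup\mathbb Y\le2$ and $\mathbb Y(\pm M)\ge-1$. The two halves of $\mathbb Y$ are independent and have the same law, so it suffices to consider the right half.

The event that $|\mathbb Y|\le1$ on $[0,M]$ has positive probability, since Wiener measure charges every uniform neighborhood of a continuous function vanishing at $0$. The increments
$$
\mathbb Y(M+u)-\mathbb Y(M)\le\mathbb W_2(aM+au)-\mathbb W_2(aM)-2bMu,\qquad u\ge0,
$$
are independent of that event. The right side is a Brownian motion with negative drift, and it stays below $1$ with probability $1-e^{-4bM/a}>0$. When both events occur, $\sup_{h\ge0}\mathbb Y(h)\le2$ and $\mathbb Y(M)\ge-1$.

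*Step 3: $P(\Delta^*>1\mid A_M)\to0$.* Let
$$
B_M=\{\mathbb Z_1(h)-\mathbb Z_1(-M)+6<h+M\text{ for all }h\ge0\}.
$$
On $A_M\cap B_M$ we have $\mathbb Z(h)-h<\mathbb Z(-M)+M$ for all $h\ge0$, and so $\Delta^*\le1$. The event $B_M$ is independent of $A_M$, and $\mathbb Z_1$ has stationary increments. Hence
$$
P(\Delta^*>1\mid A_M)\le P(B_M^c)=P\{\mathbb W(au)+6\ge u\text{ for some }u\ge M\}.
$$
This tends to $0$ because $\mathbb W(au)/u\to0$ a.s. $\square$

Parts (i)–(v) below are Theorems 3.1 and 3.2 of SBW. Part (vi) is the conclusion that they supported by simulation.

**Theorem 3.1.** *Let $\hat F_n$ be $\tilde F_n$ or $\mathbb F_n$.*

*(i) For almost every $\mathbf X$, the conditional law of $\mathbb Z_{n,1}^*$ converges to the law of $\mathbb Z_1$.*

*(ii) Unconditionally, $(\mathbb Z_{n,1}^*,\mathbb Z_{n,2})\Rightarrow(\mathbb Z_1,\mathbb Z_2)$. In particular, $\mathbb Z_{n,2}\Rightarrow\mathbb Z_2$ and $\mathbb Z_n^*\Rightarrow\mathbb Z$.*

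*(iii) Unconditionally, $\Delta_n^*\Rightarrow\Delta^*=(L\mathbb Z)'(0)$. The consistency statement (3.1) is false.*

*(iv) The conditional law of $\mathbb Z_n^*$ has no weak limit in probability.*

*(v) Convergence in probability of the conditional law of $\Delta_n^*$ would imply that $\Delta^*$ and $\mathbb Z_2$ are independent.*

*(vi) The conditional law of $\Delta_n^*$ has no weak limit in probability.*

*Proof.* (i) The function $F+\|\mathbb F_n-F\|$ is a concave majorant of $\mathbb F_n$ on $[0,\infty)$, so it lies above $\tilde F_n$. This gives Marshall's inequality $\|\hat F_n-F\|\le\|\mathbb F_n-F\|$. By (2.2) and the Borel–Cantelli lemma, $n^{1/3}\|\hat F_n-F\|\to0$ in mean and almost surely. Now apply Proposition 2.1 conditionally on $\mathbf X$, with $F_n=\hat F_n$. This proves (i). Taking expectations in (2.3) also gives
$$
\sup_{h\in I_n}|\mathbb Z_{n,1}^*(h)|/(1+|h|)=O_P(1).\tag{3.3}
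$$

(ii) By (i) and Lemma 3.1, $(\mathbb Z_{n,1}^*,\mathbb Y_n)\Rightarrow(\mathbb Z_1,\mathbb Y)$. The sequence $(\mathbb Y_n)$ is steep by (2.9), and $\mathbb Y$ satisfies (2.6). Proposition 2.2 yields
$$
(\mathbb Z_{n,1}^*,\mathbb Y_n,L\mathbb Y_n,\Delta_n)\Rightarrow(\mathbb Z_1,\mathbb Y,L\mathbb Y,\Delta).\tag{3.4}
$$
By (3.2) and the continuous mapping theorem, (ii) holds, jointly with $\mathbb Y_n\Rightarrow\mathbb Y$.

(iii)–(vi) Write
$$
\mathbb Z_n^*(h)=\hat{\mathbb Y}_n(h)+\{\mathbb Z_{n,1}^*(h)-\hat{\mathbb Y}_n(0)-\Delta_nh\}.
$$
The first term is steep by (2.9) and (S1). The term in braces meets the condition of (S2), by (3.3) and (3.4). So $(\mathbb Z_n^*)$ is steep. The limit $\mathbb Z$ satisfies (2.6), since it is a finite concave function plus $\mathbb W_1(a\,\cdot)$ for the NPMLE, or plus $(\mathbb W_1+\mathbb W_2)(a\,\cdot)$ for the EDF. A second application of Proposition 2.2 gives
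$$
(\mathbb Y_n,\mathbb Z_n^*,\Delta_n^*)\Rightarrow(\mathbb Y,\mathbb Z,\Delta^*),\tag{3.5}
$$
which includes the first assertion of (iii).

Suppose that the conditional law of $\Delta_n^*$ has a weak limit in probability. By Lemma 3.1 and (3.5), $\Delta^*$ is independent of $\mathbb Y$, and hence of $\mathbb Z_2$, which is a function of $\mathbb Y$. This is (v), and Lemma 3.2 turns it into (vi).

In the same way, a weak limit in probability for the conditional law of $\mathbb Z_n^*$ would make $\mathbb Z$ independent of $\mathbb Z_2$. Since $\Delta^*$ is a function of $\mathbb Z$, this again contradicts Lemma 3.2, and (iv) follows.

Finally, $\Delta_n\Rightarrow\Delta$ by (3.4). If (3.1) held, the conditional law of $\Delta_n^*$ would converge weakly in probability to the law of $\Delta$, contrary to (vi). This completes (iii). $\square$

## 4. Discussion

Lemma 3.2 shows why both schemes fail. On the scale $n^{-1/3}$, the true distribution function has a fixed curvature, but the curvature of $\hat F_n$ remains random. With positive probability the limit of $\hat F_n$ stays close to a line over a long interval. The bootstrap estimator then averages its noise over that interval and rarely exceeds its center by a given amount. Passing from $\mathbb F_n$ to $\tilde F_n$ does not remove such stretches: Step 2 uses only that $\hat{\mathbb Y}$ lies between $\mathbb Y$ and a supporting line of $L\mathbb Y$.

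Lemma 3.1 holds along any deterministic subsequence, with the same proof. So the conditional law of $\Delta_n^*$ does not converge in probability along any subsequence of sample sizes. Part (vi) also settles the point that SBW raised, on numerical grounds, about the bootstrap limit of Abrevaya and Huang (2005): for the Grenander estimator, such a limit can hold only unconditionally.

SBW also prove that smoothed and $m$ out of $n$ bootstrap methods are consistent. Those results are separate from the theorem above and have not been considered here.

## References

Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica* **73** 1175–1204.

Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34** 1874–1930.

Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2024). Bootstrap-assisted inference for generalized Grenander-type estimators. *Ann. Statist.* **52**. arXiv:2303.13598.

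Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.

Einmahl, U. and Mason, D. M. (1997). Gaussian approximation of local empirical processes indexed by functions. *Probab. Theory Related Fields* **107** 283–311.

Grenander, U. (1956). On the theory of mortality measurement. II. *Skand. Aktuarietidskr.* **39** 125–153.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer* **II** 539–555. Wadsworth, Monterey, CA.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

Kosorok, M. R. (2008). Bootstrapping the Grenander estimator. In *Beyond Parametrics in Interdisciplinary Research. IMS Collections* **1** 282–292.

Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

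Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.

Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: The Grenander estimator. *Ann. Statist.* **38** 1953–1977.

Sen, B. and Xu, G. (2015). Model based bootstrap methods for interval censored data. *Comput. Statist. Data Anal.* **81** 121–129. arXiv:1312.6341.

Wang, X. and Woodroofe, M. (2007). A Kiefer–Wolfowitz comparison theorem for Wicksell's problem. *Ann. Statist.* **35** 1559–1575.
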